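\documentclass[a4paper,10pt,conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\ddt}{\tfrac{\mathrm{d}}{\mathrm{d}t}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\yr}{y_{\mathrm{ref}}}
\newcommand{\xr}{x_{\mathrm{ref}}}
\newcommand{\ur}{u_{\mathrm{ref}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}[theorem]{Algorithm}

\begin{document}

\title{A short feasibility proof for funnel MPC of linear\\
port-Hamiltonian systems with relative degree one}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Funnel MPC is a predictive controller that keeps a tracking error
within a prescribed radius. K\"onitzer, Kirchhoff and Berger proved
that it is initially and recursively feasible for linear
port-Hamiltonian systems with relative degree one if the input bound
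is large enough. They assume that radius and reference are bounded and
Lipschitz, that the radius is integrable, that the internal dynamics
have a bounded response to the reference, and that the error starts
inside the funnel. We give a short, self-contained proof of the full
theorem. The energy of the deviation from a reference solution grows
at most linearly with the input bound. The input needed to stay in the
funnel therefore grows at most like the square root of that bound, and
every large bound suffices.
\end{abstract}

\section{Introduction}

A port-Hamiltonian system cannot gain more energy than it receives
through its port, see~\cite{SchaftJeltsema}. This makes the supplied
energy a meaningful cost in optimal control~\cite{Faulwasser}. Funnel
model predictive control (MPC)~\cite{BDIW} pursues another goal: it
confines a tracking error to a time-varying ball by means of a stage
cost which is singular at the boundary.

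K\"onitzer, Kirchhoff and Berger~\cite{KKB} combined the two costs.
Their main result~\cite[Thm.~5.4]{KKB} is initial and recursive
feasibility under a uniform input bound $\Theta$, for linear systems
with relative degree one, integrable funnel radii, and references to
which the internal dynamics have a bounded response. Their proof, the
only one we know of, first bounds the state independently of the
input. To this end it derives a port-Hamiltonian Byrnes-Isidori form,
shows that the zero dynamics are stable, and estimates the internal
state. A linearising state feedback then supplies a feasible control.

In this note we show that these steps can be omitted if the state
bound is allowed to depend on $\Theta$. Inside a funnel of integrable
radius, an input of size $\Theta$ supplies only $O(\Theta)$ energy to
the deviation from a reference solution. Since energy is quadratic,
the drift of the error is $O(\sqrt{\Theta})$. For large $\Theta$, a
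proportional feedback overcomes this drift within the input bound, and
it adds no energy. The matrices of the internal dynamics are needed
only to turn the hypothesis on the reference into a reference
solution.

Most ingredients are known. Tracking by a feedforward input and
negative error feedback is the standard use of incremental passivity,
cf.~\cite{PavlovMarconi}. Comparing the input bound with the drift and
the slope of the funnel goes back at least to~\cite{HIR}. Passivity
replaces the Byrnes-Isidori form in~\cite{GHPR}, which treats the
funnel controller with radii bounded away from zero. For the optimal
control problem we use the direct method, as in~\cite{BDIW,KKB} but
without the Arzel\`a--Ascoli theorem, and the barrier argument
of~\cite[Thm.~4.3]{BDIW}. Both are carried out in full. Our
contribution is the square-root argument, and no result of the cited
papers is assumed.

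\section{Reminder on port-Hamiltonian systems}

Let $J,R,Q\in\R^{n\times n}$ satisfy $J=-J^\top$, $R=R^\top\geq0$ and
$Q=Q^\top\geq0$, and let $B\in\R^{n\times m}$. With $A:=(J-R)Q$ and
$C:=B^\top Q$, the system is
\begin{equation}\label{eq:sys}
\dot x=Ax+Bu,\qquad y=Cx.
\end{equation}
States are locally absolutely continuous, and differential equations
hold almost everywhere. By $\norm{\cdot}$ we denote the Euclidean norm
and the induced matrix norm. The energy $H(x):=\frac12x^\top Qx$
satisfies
\begin{equation}\label{eq:passive}
\ddt H(x)=-(Qx)^\top RQx+u^\top y\leq u^\top y .
\end{equation}
We assume \emph{relative degree one}: $\Gamma:=CB=B^\top QB$ is
invertible, and hence positive definite.

As in~\cite{KKB}, a singular $Q$ is removed before the problem is
posed. Let the columns of $V$ be an orthonormal basis of
$\operatorname{im}Q$. Since $Q=V(V^\top QV)V^\top$, the function
$V^\top x$ solves the port-Hamiltonian system with matrices
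$V^\top JV$, $V^\top RV$, $V^\top QV>0$ and $V^\top B$, with the same
$u$, $y$ and $\Gamma$. The costs and constraints below involve only
$u$ and $y$, so from now on we take $Q>0$.

\section{Problem formulation}

The error $e:=y-\yr$ is to satisfy $\norm{e(t)}<\psi(t)$ for all
$t\geq0$, where
\begin{equation}\label{eq:data}
\begin{gathered}
\psi\in W^{1,\infty}([0,\infty),\R)\cap L^1([0,\infty),\R),
\quad\psi>0,\\
\yr\in W^{1,\infty}([0,\infty),\R^m).
\end{gathered}
\end{equation}
To state the remaining hypothesis, let the columns of $W$ be a basis
of $\ker B^\top$ and put
\begin{align*}
F&:=B\Gamma^{-1},& G&:=Q^{-1}W(W^\top Q^{-1}W)^{-1},\\
K&:=W^\top AF,& L&:=W^\top AG.
\end{align*}
These are the matrices $K$ and $L$ of~\cite{KKB}, and
condition~\cite[(9)]{KKB} says that
\begin{equation}\label{eq:ref}
\eta(t):=\int_0^t\mathrm{e}^{L(t-\tau)}K\yr(\tau)\,\mathrm{d}\tau
\quad\text{is bounded}
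\end{equation}
on $[0,\infty)$. If $m=n$, then $W$ and $\eta$ are void and there is
no condition. We use~\eqref{eq:ref} only in the following lemma.

\begin{lemma}\label{lem:ref}
Under~\eqref{eq:data} and~\eqref{eq:ref}, system~\eqref{eq:sys} has a
solution $(\xr,\yr,\ur)$ on $[0,\infty)$ with $\xr,\ur\in L^\infty$.
\end{lemma}
\begin{proof}
Both $\eta$ and $\dot\eta=L\eta+K\yr$ are bounded, so
$\xr:=F\yr+G\eta$ belongs to $W^{1,\infty}$. From $CF=I$ and $CG=0$ we
get $C\xr=\yr$. From $W^\top F=0$ and $W^\top G=I$ we get
\[
W^\top(\dot x_{\mathrm{ref}}-A\xr)=\dot\eta-K\yr-L\eta=0.
\]
As $\ker W^\top=\operatorname{im}B$, the $L^\infty$ function
$\dot x_{\mathrm{ref}}-A\xr$ equals $B\ur$ for some
$\ur\in L^\infty$.
\end{proof}

\section{Funnel MPC with energy supply costs}

We recall the scheme of~\cite{KKB}. For $a\in[0,1)$ and
$\lambda\geq0$, its stage cost is
\[
l_\psi(t,y,u):=b\big(t,y-\yr(t)\big)+\lambda u^\top y,
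\]
with the barrier
\[
b(t,e):=\begin{cases}
0,&\norm{e}\leq a\psi(t),\\[2pt]
\dfrac{\norm{e}^2}{\psi(t)^2-\norm{e}^2},
 &a\psi(t)<\norm{e}<\psi(t),\\[8pt]
\infty,&\norm{e}\geq\psi(t).
\end{cases}
\]
The function $b$ is Borel measurable and non-negative. Each
$b(t,\cdot)$ vanishes on a closed ball and is continuous, with values
in $[0,\infty]$, outside it. Hence it is lower semicontinuous.

\begin{algorithm}[FMPC,~\cite{KKB}]\label{alg}
Fix an input bound $\Theta>0$, a time shift $\delta>0$ and a horizon
$T\geq\delta$. Starting from $x(0)=x_0$, do the following for
$\hat t=0,\delta,2\delta,\dots$
\begin{enumerate}
\item With $\hat x:=x(\hat t)$ and $I:=[\hat t,\hat t+T]$, select a
solution $u^*\in L^\infty(I,\R^m)$ of
\begin{equation}\label{eq:ocp}
\min_{\norm{u}_\infty\leq\Theta}\
\int_I l_\psi(t,y(t),u(t))\,\mathrm{d}t,
\end{equation}
where $y$ is the output of~\eqref{eq:sys} for the input $u$ and the
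state $\hat x$ at time $\hat t$.
\item Drive~\eqref{eq:sys} on $[\hat t,\hat t+\delta)$ with
$\mu(t,\hat x):=u^*(t)$.
\end{enumerate}
\end{algorithm}

An input with $\norm{u}_\infty\leq\Theta$ is always represented by a
function with $\norm{u(t)}\leq\Theta$ for every $t$.

\section{Initial and recursive feasibility}

Given $\Theta$, call a solution of~\eqref{eq:sys} \emph{admissible} on
an interval if $\norm{u(t)}\leq\Theta$ and $\norm{e(t)}<\psi(t)$
throughout that interval. The next lemma reduces each step of the
algorithm to finding one admissible solution.

\begin{lemma}\label{lem:ocp}
Assume~\eqref{eq:data}. If some solution with $x(\hat t)=\hat x$ is
admissible on $I$, then~\eqref{eq:ocp} attains a finite minimum, and
every minimiser yields an admissible solution on $I$.
\end{lemma}
\begin{proof}
The outputs
\begin{equation}\label{eq:voc}
y(t)=C\mathrm{e}^{A(t-\hat t)}\hat x
+\int_{\hat t}^tC\mathrm{e}^{A(t-\tau)}Bu(\tau)\,\mathrm{d}\tau
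\end{equation}
with $\norm{u}_\infty\leq\Theta$ are uniformly bounded on $I$, and so
are the products $u^\top y$. Along the given admissible solution,
$\psi^2-\norm{e}^2$ has a positive minimum on $I$. The infimum
in~\eqref{eq:ocp} is therefore finite.

The set $\{\norm{u}_\infty\leq\Theta\}$ is closed, bounded and convex
in $L^2(I,\R^m)$, so some minimising sequence $(u_j)$ converges weakly
to an element $u^*$ of it. By~\eqref{eq:voc}, the outputs satisfy
$y_j\to y^*$ pointwise, and then in $L^2$ by dominated convergence.
Thus $\int_Iu_j^\top y_j\to\int_Iu^{*\top}y^*$. For the corresponding
errors, lower semicontinuity and Fatou's lemma give
\[
\int_Ib(t,e^*(t))\,\mathrm{d}t
\leq\liminf_{j\to\infty}\int_Ib(t,e_j(t))\,\mathrm{d}t .
\]
Hence $u^*$ is a minimiser.

Now let $e$ be the error of any minimiser. We have
$\norm{e(\hat t)}<\psi(\hat t)$. Suppose there is a first time
$s\in I$ with $\norm{e(s)}=\psi(s)$. The function $\psi^2-\norm{e}^2$
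is Lipschitz on $I$ and vanishes at $s$, whereas
$\norm{e(s)}>a\psi(s)\geq0$. Therefore $b(t,e(t))\geq c/(s-t)$ for
some $c>0$ and all $t<s$ close to $s$. This makes the cost infinite, a
contradiction.
\end{proof}

We can now prove~\cite[Thm.~5.4]{KKB}.

\begin{theorem}\label{thm}
Let~\eqref{eq:sys} have relative degree one, let $\psi$ and $\yr$
satisfy~\eqref{eq:data} and~\eqref{eq:ref}, and let
$\norm{Cx_0-\yr(0)}<\psi(0)$. There is $\Theta_0>0$, depending only on
the system, $x_0$, $\psi$ and $\yr$, such that the following holds for
all $\Theta\geq\Theta_0$, $T\geq\delta>0$, $a\in[0,1)$ and
$\lambda\geq0$.

Whichever minimisers Algorithm~\ref{alg} selects,
problem~\eqref{eq:ocp} attains a finite minimum at every
$\hat t\in\delta\mathbb{N}_0$. The closed loop thus has a global
solution with
\[
u(t)=\mu(t,x(\hat t)),\quad
t\in[\hat t,\hat t+\delta),\ \hat t\in\delta\mathbb{N}_0,
\]
and every such solution satisfies, for all $t\geq0$,
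\[
\text{(i)}\ \ \norm{u(t)}\leq\Theta,\qquad
\text{(ii)}\ \ \norm{e(t)}<\psi(t).
\]
\end{theorem}
\begin{proof}
Take $\xr,\ur$ from Lemma~\ref{lem:ref}. For a solution $(x,y,u)$ put
$z:=x-\xr$ and $v:=u-\ur$. By linearity $(z,e,v)$ also
solves~\eqref{eq:sys}, so by~\eqref{eq:passive}
\begin{equation}\label{eq:dev}
\ddt H(z)\leq v^\top e,\qquad \dot e=CAz+\Gamma v.
\end{equation}
Let $\rho:=\norm{\ur}_\infty$, let $\gamma>0$ be the least eigenvalue
of $\Gamma$, and let $\kappa:=\norm{C(J-R)Q^{1/2}}$, so that
$\norm{CAz}\leq\kappa\sqrt{2H(z)}$. Put
\[
E(\Theta):=H\big(x_0-\xr(0)\big)+(\Theta+\rho)\norm{\psi}_{L^1}.
\]
Since $E$ is affine, there is $\Theta_0>0$ such that
\begin{equation}\label{eq:theta}
\gamma(\Theta-\rho)>\kappa\sqrt{2E(\Theta)}+\norm{\dot\psi}_\infty
\end{equation}
for all $\Theta\geq\Theta_0$. Fix such a $\Theta$ and set
$k:=\Theta-\rho>0$.

Suppose the algorithm has produced an admissible solution on
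$[0,\hat t]$; for $\hat t=0$ this is the assumption on $x_0$. On this
interval $v^\top e\leq(\Theta+\rho)\psi$, so~\eqref{eq:dev} gives
$H(z(\hat t))\leq E(\Theta)$. For $t\geq\hat t$ consider the feedback
\[
v=-k\,e/\psi .
\]
The resulting equation $\dot z=(A-kBC/\psi)z$ is linear with
continuous coefficients, so it has a $\mathcal{C}^1$ solution on
$[\hat t,\infty)$. As $v^\top e\leq0$, the bound $H(z)\leq E(\Theta)$
persists.

Suppose there is a first time $s>\hat t$ with $\norm{e(s)}=\psi(s)$.
For $t\in[\hat t,s)$ we have
\[
\norm{e(s)}-\norm{e(t)}>\psi(s)-\psi(t)
\geq-\norm{\dot\psi}_\infty(s-t),
\]
so $\ddt\norm{e}(s)\geq-\norm{\dot\psi}_\infty$. But with the unit
vector $w:=e(s)/\psi(s)$, \eqref{eq:dev} and~\eqref{eq:theta} give
\begin{align*}
\ddt\norm{e}(s)&=w^\top CAz(s)-k\,w^\top\Gamma w\\
&\leq\kappa\sqrt{2E(\Theta)}-k\gamma<-\norm{\dot\psi}_\infty,
\end{align*}
a contradiction. Hence $\norm{e}<\psi$ on $I$, and consequently
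$\norm{u}_\infty\leq\rho+k=\Theta$ there.

This solution is admissible on $I$. By Lemma~\ref{lem:ocp},
problem~\eqref{eq:ocp} attains a finite minimum, and every minimiser
extends the closed-loop solution admissibly to $[0,\hat t+\delta]$.
The theorem follows by induction.
\end{proof}

\begin{remark}
The two supplements in~\cite[Rems.~4.1 and~5.5]{KKB} follow as well.
First, the theorem holds with $\lambda\norm{u}^2$ in place of
$\lambda u^\top y$. This term enters only in Lemma~\ref{lem:ocp}, and
its integral is bounded and weakly lower semicontinuous on
$\{\norm{u}_\infty\leq\Theta\}$. Second, $H(x-\xr)\leq E(\Theta)$
along the whole closed-loop solution, so the state is bounded if the
original $Q$ is positive definite.
\end{remark}

\section{Numerical example}

We evaluate~\eqref{eq:theta} for the oscillator simulated
in~\cite[Sec.~VI]{KKB},
\[
\dot q=p,\qquad\dot p=-q+u,\qquad y=p,
\]
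with $H(q,p)=\frac12(q^2+p^2)$, $x_0=0$,
$\psi(t)=\mathrm{e}^{-t/10}$ and $\yr(t)=\sin t$. Lemma~\ref{lem:ref}
yields $\xr(t)=(1-\cos t,\,\sin t)^\top$ and $\ur=1$. Thus
$\gamma=\kappa=\rho=1$ and $E(\Theta)=10(\Theta+1)$,
and~\eqref{eq:theta} becomes
\[
\Theta-1>\sqrt{20(\Theta+1)}+0.1 .
\]
This holds for all $\Theta\geq24$, including the value $100$ used in
that simulation. The estimates in the proof of~\cite{KKB} give the
smaller value $15.1$. The theorem specifies no value of $\Theta$, but
the shorter argument can lead to a more conservative one.

\section{Conclusion}

Under the hypotheses of~\cite{KKB}, feasibility of funnel MPC follows
from two uses of the dissipation inequality. It limits the energy that
past inputs have stored in the deviation from the reference solution,
and it shows that a proportional feedback stores no more. Neither the
stability of the zero dynamics nor an input-independent state bound
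has to be established.

\begin{thebibliography}{9}

\bibitem{SchaftJeltsema}
A.~van der Schaft and D.~Jeltsema, ``Port-Hamiltonian systems theory:
An introductory overview,'' \emph{Found. Trends Syst. Control},
vol.~1, pp.~173--378, 2014.

\bibitem{Faulwasser}
T.~Faulwasser, B.~Maschke, F.~Philipp, M.~Schaller, and K.~Worthmann,
``Optimal control of port-Hamiltonian descriptor systems with minimal
energy supply,'' \emph{SIAM J. Control Optim.}, vol.~60, no.~4,
pp.~2132--2158, 2022.

\bibitem{BDIW}
T.~Berger, D.~Dennst\"adt, A.~Ilchmann, and K.~Worthmann, ``Funnel
model predictive control for nonlinear systems with relative degree
one,'' \emph{SIAM J. Control Optim.}, vol.~60, no.~6, pp.~3358--3383,
2022.

\bibitem{KKB}
L.~K\"onitzer, J.~Kirchhoff, and T.~Berger, ``Funnel MPC for
port-Hamiltonian systems,'' arXiv:2611.08015, 2026.

\bibitem{PavlovMarconi}
A.~Pavlov and L.~Marconi, ``Incremental passivity and output
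regulation,'' \emph{Systems Control Lett.}, vol.~57, pp.~400--409,
2008.

\bibitem{HIR}
N.~Hopfe, A.~Ilchmann, and E.~P. Ryan, ``Funnel control with
saturation: Linear MIMO systems,'' \emph{IEEE Trans. Automat.
Control}, vol.~55, no.~2, pp.~532--538, 2010.

\bibitem{GHPR}
T.~Govindaraj, A.~Hastir, L.~Paunonen, and T.~Reis, ``Funnel control
for passive infinite-dimensional systems,'' arXiv:2510.01027, 2025.

\end{thebibliography}
\end{document}
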